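# Return Time and the Accumulation of Error in Certified Multi-step Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Model Predictive Control (MPC) with multi-step predictors needs error bounds that hold for every input sequence. We determine, up to logarithmic factors, the smallest such bounds that polynomially many experiments can certify. We consider sampled nonlinear plants of fixed dimension with $s$ bounded derivatives, over a horizon of $N$ steps that spans a fixed fraction of the plant's time scale. Experiments start from chosen states, last at most $N$ steps, and have arbitrary errors of size $\epsilon$. Suppose that every step can be undone within $r$ steps by an input with a bounded number of switches. With at least two states and two inputs, the optimal worst-case error is then $\epsilon\min\{N,r,\epsilon^{-1/(s+1)}\}$ up to logarithms. Bounded $r$ gives an error of $O(\epsilon\log N)$. Without a return condition, and for small $\epsilon$, improving on $N\epsilon$ by a factor $K$ requires a number of experiments exponential in $K$. Our predictors allow the nonconvex MPC problem to be solved globally over an input grid in polynomial time. Under a multi-step terminal condition, they guarantee constraint satisfaction and a bound on the average cost.

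## 1 Introduction

Robust MPC enforces constraints on a tube that contains all possible future states. When the tube comes from a single-step model, a one-step error $\epsilon$ can grow to order $N\epsilon$ over $N$ steps, even without instability. Multi-step predictors aim to avoid this growth by attaching a separate model and error set to each prediction step.

Their guarantees require error sets that are valid for all input sequences, because the optimiser may select any of them. For models learnt from data this is a serious obstacle. Covering the input sequences with experiments gives errors of order $\epsilon$, but at a cost exponential in $N$.

For linear plants much is known. Terzi et al. (2022) use set-membership multi-step models in multi-rate MPC. Köhler et al. (2022) compare safe designs based on the two model structures, and Somalwar et al. (2026) compare their statistical efficiency.

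For nonlinear plants, Milanese and Novara (2004) derive deterministic bounds from Lipschitz information. Maddalena et al. (2021) learn a kernel model with deterministic bounds for each step, on a domain whose dimension grows with the horizon. Steffen and Cannon (2026) obtain recursive feasibility by substituting earlier predictions for inconsistent ones. They assume valid error sets and note that sampled errors give only approximate ones. Their rigorous sets come from single-step propagation through a known model. They also leave open the choice of candidate sequences for their feasibility check. We know of no earlier result that determines how much accumulation is avoidable for nonlinear plants with polynomially many experiments.

We answer this question for sampled plants under bounded, adversarial measurement errors, with the horizon normalised as in Section 2. The deciding quantity is the *return time* $r$, the number of steps needed to make a move and undo it. For at least two states and two inputs, Theorem 7 shows that the best certifiable error is, up to logarithms,

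$$
\epsilon\,\min\{N,\ r,\ \epsilon^{-1/(s+1)}\}.
$$

For plants that reverse quickly, almost all accumulation can therefore be removed. Without a return condition, no predictor architecture improves on an iterated single-step model by more than logarithmic factors in the worst case. The same quantity governs the constraint margin needed to find a feasible input sequence from polynomially many evaluations of given predictors.

Several ideas are borrowed. Calibration by closed paths and amplification by repetition appear in odometry (Borenstein and Feng 1996) and gate set tomography (Nielsen et al. 2021). Pruning input sequences by their endpoints is standard in motion planning (Barraquand and Latombe 1993). Our lower bound adapts the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998), which Arias-Castro et al. (2008) used to hide a trail in noise. Lattimore et al. (2020) study a related trade-off between error amplification and query complexity for misspecified linear bandits.

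Section 2 formulates the problem. Sections 3 and 4 construct single-step and multi-step predictors, and Section 5 proves that together they are nearly optimal. Section 6 gives the MPC strategy, Section 7 contains examples, and Section 8 concludes.

## 2 Problem formulation

Let $|\cdot|$ be the maximum norm, $\mathbb B_\delta=\{x:|x|\le\delta\}$, and $x^{(i)}$ the $i$th coordinate of $x$. Consider

$$
x_{k+1}=x_k+\tau F(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb U=[-1,1]^m, \tag{1}
$$

with horizon $N=2^J$, $J\ge1$, and sampling interval $\tau=1/(4N)$. Process disturbances are added in Section 6. Let $\|F\|_s$ be the supremum of $|F|$ and of the induced norms of its derivatives of orders $1,\dots,s$.

**Assumption 1.** The unknown map $F$ is $C^s$ for an integer $s\ge1$, and $\|F\|_s\le1$.

The horizon is thus a quarter of the time scale set by the Lipschitz bound. Over this interval, errors add up without being strongly damped or amplified.

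We call a finite input sequence a *word*, and write $vw$ for concatenation. The state reached from $x$ under $w$ is $\phi(x,w)$.

Fix $0<\epsilon\le1/2$. An *experiment* selects an initial state and applies at most $N$ inputs, possibly using feedback. It returns measurements $y_i$ that are arbitrary subject to $|y_i-x_i|\le\epsilon$. A *procedure* chooses experiments deterministically and adaptively, then returns predictors $\hat f_0,\dots,\hat f_N$. It *certifies radius $\delta$* on a class of plants if

$$
\phi(x,w)\in\{\hat f_i(x,w)\}\oplus\mathbb B_\delta
\quad\text{for all }|x|\le1,\ 0\le i\le N,\ w\in\mathbb U^i, \tag{2}
$$

for every plant in the class and all admissible measurement errors. This is the kind of bound assumed by Steffen and Cannon (2026).

Fix an integer $p\ge1$. For an integer $r\ge2$, the plant has *return time at most $r$* if, for every $(x,u)$, some word $w$ of length less than $r$ with at most $p$ constant pieces satisfies

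$$
|\phi(x,uw)-x|\le r\epsilon/N. \tag{3}
$$

The word $w$ need not be known. For fixed $r$, taking $p=r-1$ allows all words.

Let $\mathcal G_\infty$ be the class of plants satisfying Assumption 1, and $\mathcal G_r$ the subclass with return time at most $r$. We write $H=\epsilon^{-1/(s+1)}$. Positive constants $c,C$ depend only on $n,m,s,p$ unless stated otherwise, and "polynomial" refers to fixed values of these parameters.

*Remark 1.* The bound $\epsilon$ may include reset errors and unmodelled effects. An experiment may also be an evaluation of given black-box predictors $f_1,\dots,f_N$ with error $\epsilon$. The number of experiments then counts the candidate sequences examined.

We use the state grid $2\epsilon\mathbb Z^n$ and write $[x]$ for a grid point nearest to $x$, so that $|[x]-x|\le\epsilon$. We also fix an $\epsilon$-net $\mathbb U_\epsilon\subset\mathbb U$ with at most $C\epsilon^{-m}$ points.

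**Lemma 1.** *Under Assumption 1, a word $w$ of length $k\le N$ satisfies $|\phi(x,w)-x|\le k\tau$ and*

$$
|\phi(x,w)-\phi(x',w)-(x-x')|\le\frac{k}{3N}|x-x'|. \tag{4}
$$

*If $x_{t+1}=\phi(x_t,w_t)+d_t$ for words $w_0,\dots,w_{q-1}$ of total length at most $N$, then*

$$
\Bigl|x_q-\phi(x_0,w_0\cdots w_{q-1})-\sum_t d_t\Bigr|\le\frac13\sum_t|d_t|. \tag{5}
$$

*Proof.* The first claim follows from $|F|\le1$. The difference between two trajectories changes at each step by at most $\tau$ times its norm. This gives (4), since $(1+\tau)^k-1\le(e^{1/4}-1)k/N\le k/(3N)$. For (5), put $v_t=w_{t+1}\cdots w_{q-1}$ and apply (4) to each term of

$$
x_q-\phi(x_0,w_0\cdots w_{q-1})=\sum_t\bigl(\phi(x_{t+1},v_t)-\phi(x_{t+1}-d_t,v_t)\bigr).\qquad\square
$$

In particular, rounding $k\le N$ inputs to $\mathbb U_\epsilon$ changes the state by at most $\epsilon k/(3N)$.

## 3 Single-step predictors

Numerical differentiation gives a baseline that needs no return condition.

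**Proposition 2.** *With $C\epsilon^{-(n+m)}$ experiments, an iterated single-step model certifies radius $C\epsilon\min\{N,H\}$ on $\mathcal G_\infty$.*

*Proof.* From each grid point $z\in\mathbb B_3$, apply each $u\in\mathbb U_\epsilon$ as a constant input. If $N\le2sH$, estimate $F(z,u)$ by $(y_1-z)/\tau$, which has error at most $4N\epsilon$.

Otherwise put $k=\lfloor N/(sH)\rfloor$. With $u$ fixed,

$$
G(x+\tau F)-G(x)=\tau\int_0^1DG(x+t\tau F)\,F\,dt.
$$

This operation on $G$ maps $C^j$ to $C^{j-1}$ with norm at most $C\tau$, for $1\le j\le s$. Applying it $s$ times to $G=\tau F$ bounds the $(s+1)$th time differences of $x_t$ by $C\tau^{s+1}$.

Let $P$ be the polynomial of degree at most $s$ interpolating $x_t$ at $t=0,\dots,s$. Newton's formula gives $|x_t-P(t)|\le C(sk\tau)^{s+1}\le C\epsilon$ for integers $0\le t\le sk$. Let $\hat P$ interpolate $y_t$ at $t=0,k,\dots,sk$. Then $|\hat P-P|\le C\epsilon$ at these nodes, so $|\hat P'-P'|\le C\epsilon/k$ on $[0,sk]$. Since $P(1)-P(0)=\tau F(z,u)$, the estimate $(\hat P(1)-\hat P(0))/\tau$ has error at most $C\epsilon/(k\tau)\le CH\epsilon$.

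Clip the estimates to $\mathbb B_1$ and extend them by nearest neighbours, which adds error at most $\epsilon$. Iterate this model, rounding each state to $(2\epsilon/N)\mathbb Z^n$. Iterates from $\mathbb B_1$ remain in $\mathbb B_2$, and (4) and (5) give the claim. $\square$

## 4 Multi-step predictors

In this section the plant belongs to $\mathcal G_r$, where $2\le r\le N$ and $r\epsilon J\le1$. Put $\eta=r\epsilon/N$.

We replace every word by a representative with nearly the same endpoint, drawn from a small library. Comparing measured endpoints would lose order $\epsilon$ at each replacement, and hence order $N\epsilon$ in total. Repeated loops let us compare words of length $k$ with accuracy of order $\eta k$, which can be far below the measurement error.

### 4.1 Testing loops

**Lemma 3.** *Let $w$ have length at most $K\le N$, let $\theta\ge\epsilon K/N$, and put $\omega=\phi(z,w)-z$. One experiment gives a test that accepts if $|\omega|\le\theta$ and rejects if $|\omega|>8\theta$.*

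*Proof.* Starting at $z$, repeat $w$ exactly $q=\lfloor N/K\rfloor$ times, and let $y$ be the final measurement. Accept if $|y-z|\le\frac43q\theta+\epsilon$. Applying (5) with $x_t=z$ and $d_t=-\omega$ gives

$$
\tfrac23q|\omega|-\epsilon\le|y-z|\le\tfrac43q|\omega|+\epsilon.
$$

So $|\omega|\le\theta$ implies acceptance. Since $q\ge N/(2K)$, acceptance implies $|\omega|\le2\theta+3\epsilon/q\le8\theta$. $\square$

This test finds return words. For a grid point $z$ and $u\in\mathbb U_\epsilon$, consider all words $w$ over $\mathbb U_\epsilon$ of length less than $r$ with at most $p$ constant pieces. Test each $uw$ with $K=r$ and $\theta=2\eta$.

At least one test accepts, because rounding the word in (3) adds error at most $\eta/3$. Let $\pi(z,u)$ be an accepted word $w$. Its loop error at $z$ is at most $16\eta$, so (4) gives

$$
|\phi(x,u\,\pi(z,u))-x|\le17\eta\qquad\text{whenever }|x-z|\le2\epsilon. \tag{6}
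$$

### 4.2 Comparing endpoints

**Lemma 4.** *Let $v,w\in\mathbb U_\epsilon^k$ with $k\le N$, and put $D=|\phi(z,v)-\phi(z,w)|$. Given the return words, two experiments give a test that accepts if $D\le\eta k$ and rejects if $D>335\eta k$.*

*Proof.* If $rk>N$, then $\epsilon<\eta k$. Run both words, and accept if the measured endpoints differ by at most $3\eta k$.

If $rk\le N$, run $w=u_0\cdots u_{k-1}$ from $z$, with states $x_t$ and measurements $y_t$. Define

$$
\bar w=\pi([y_{k-1}],u_{k-1})\cdots\pi([y_0],u_0).
$$

By (6), the word $\pi([y_t],u_t)$ takes $x_{t+1}$ to within $17\eta$ of $x_t$. Hence (5) gives $|\phi(z,w\bar w)-z|\le23\eta k$. Applying (4) to $\bar w$ yields

$$
\tfrac23D-23\eta k\le|\phi(z,v\bar w)-z|\le\tfrac43D+23\eta k.
$$

Now apply Lemma 3 to $v\bar w$ with $K=rk$ and $\theta=25\eta k$. The test accepts if $D\le\eta k$. If it accepts, then $D\le\frac32(200+23)\eta k\le335\eta k$. $\square$

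### 4.3 Predictor construction algorithm

Put $\varrho_j=2+\sum_{i=j}^{J-1}(2^i\tau+2\epsilon)$, so that $\varrho_j\le13/4$. Algorithm 1 builds libraries $\mathcal L_j(z)$ of words of length $2^j$, replacement maps $\Pi_j$, and a table $T$ of endpoints.

**Algorithm 1: Library construction**

1. Compute $\pi(z,u)$ for all grid points $z\in\mathbb B_5$ and all $u\in\mathbb U_\epsilon$.
2. For $j=0,\dots,J$ and each grid point $|z|\le\varrho_j$, start with $\mathcal L_j(z)$ empty and perform steps 3 and 4.
3. Form the candidates. For $j=0$ these are the elements of $\mathbb U_\epsilon$. For $j>0$ they are the words $w_1w_2$ with $w_1\in\mathcal L_{j-1}(z)$ and $w_2\in\mathcal L_{j-1}(T(z,w_1))$.
4. Compare each candidate $v$ in turn with the words already in $\mathcal L_j(z)$, using Lemma 4. If a comparison with some $w$ accepts, set $\Pi_j(z,v)=w$. Otherwise add $v$ to the library and set $\Pi_j(z,v)=v$. In that case also run $v$ from $z$, and store the rounded final measurement as $T(z,v)$.

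We have $|T(z,w)-\phi(z,w)|\le2\epsilon$. The choice of $\varrho_j$ therefore ensures that every library and return word is available when needed.

Define a representative for every $v\in\mathbb U_\epsilon^{2^j}$ recursively. Set $R_0=\Pi_0$, and for halves $v_1,v_2$ of length $2^j$ set

$$
R_{j+1}(z,v_1v_2)=\Pi_{j+1}(z,w_1w_2),\qquad
w_1=R_j(z,v_1),\quad w_2=R_j(T(z,w_1),v_2). \tag{7}
$$

To evaluate $\hat f_i(x,v)$, round $v$ to $\mathbb U_\epsilon^i$. Split it into consecutive blocks according to the binary expansion of $i$, longest first. Start from $z=[x]$, and for each block $v'$ of length $2^j$ replace $z$ by $T(z,R_j(z,v'))$. The final $z$ is the prediction.

**Theorem 5.** *Let $2\le r\le N$ and $r\epsilon J\le1$, and put $\nu=4n+m+(m+1)p$. On $\mathcal G_r$, Algorithm 1 uses at most $CJ\epsilon^{-\nu}$ experiments. For all $|x|\le1$, $i\le N$ and $v\in\mathbb U^i$,*

$$
|\hat f_i(x,v)-\phi(x,v)|\le\Bigl(3+540\,\frac{ri}{N}\Bigr)(J+1)\,\epsilon. \tag{8}
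$$

*Proof.* By Lemma 4, distinct words in $\mathcal L_j(z)$ have endpoints more than $2^j\eta$ apart. These endpoints lie within $2^j\tau$ of $z$. Each library therefore has at most $(1+2\tau/\eta)^n\le\epsilon^{-n}$ words.

Each level involves at most $C\epsilon^{-n}$ grid points, with at most $C(\epsilon^{-2n}+\epsilon^{-m})$ candidates at each. Step 1 uses at most $C\epsilon^{-n-m}(r\epsilon^{-m})^p$ experiments. Since $r\le1/\epsilon$, the stated count follows.

Let $E_j$ be the maximum of $|\phi(z,v)-\phi(z,R_j(z,v))|$ over grid points $|z|\le\varrho_j$ and $v\in\mathbb U_\epsilon^{2^j}$. Then $E_0\le335\eta$. In (7), put $k=2^j$ and $x'=\phi(z,w_1)$. By (4), replacing the first half costs

$$
|\phi(z,v_1v_2)-\phi(x',v_2)|\le\Bigl(1+\frac{k}{3N}\Bigr)E_j.
$$

The second half was chosen at $z'=T(z,w_1)$, where $|x'-z'|\le2\epsilon$. Apply (4) to both $v_2$ and $w_2$. The displacement $x'-z'$ cancels, leaving

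$$
|\phi(x',v_2)-\phi(x',w_2)|\le E_j+\frac{4k\epsilon}{3N}\le E_j+\eta k.
$$

The final replacement by $\Pi_{j+1}$ costs at most $670\eta k$. Adding the three terms gives

$$
\frac{E_{j+1}}{2^{j+1}}\le\Bigl(1+\frac{2^j}{6N}\Bigr)\frac{E_j}{2^j}+336\eta.
$$

The product of these factors over $j<J$ is at most $e^{1/6}$, so $E_j\le400(j+1)2^j\eta$.

A prediction uses at most $J$ blocks, and a block of length $2^j$ has error at most $E_j+2\epsilon$. Including the rounding of $x$ and $v$, Lemma 1 bounds the total error by

$$
\tfrac43\bigl(\epsilon+2\epsilon J+400(J+1)\eta i\bigr)+\tfrac13\epsilon,
$$

which implies (8). $\square$

*Remark 2.* The return condition was used only to ensure that step 1 succeeds. Whenever that step succeeds, (8) holds for every plant in $\mathcal G_\infty$ consistent with the data. The return condition therefore need not be trusted in advance. Moreover, any model in $\mathcal G_\infty$ that fits the recorded experiments to within $\epsilon$ is valid for all input sequences, with twice the radius in (8).

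## 5 Optimality of the certified radius

We now hide a model error along a narrow random curve. An input that follows the curve accumulates the error, while a fixed experiment is unlikely to collect enough of it to be noticed.

Let $n\ge2$ and $\|F_0\|_s\le1/2$. Suppose there are $\rho\ge0$, $\gamma>0$ and $u^\pm\in\mathbb U$ such that, for all $|x|\le2$,

$$
\begin{aligned}
F_0^{(1)}(x,u)&\ge-\rho&&\text{for all }u\in\mathbb U,\\
F_0^{(1)}(x,u)&\ge\gamma&&\text{for all }u\text{ on the segment }[u^-,u^+],\\
\pm F_0^{(2)}(x,u^\pm)&\ge\gamma.
\end{aligned} \tag{9}
$$

The plant can thus steer its second coordinate while its first advances, and the first can retreat at speed at most $\rho$. For a budget of $Q\ge1$ experiments, put $b=\lceil\log_2(4Q)\rceil$ and

$$
\alpha=c\,\epsilon\min\Bigl\{\frac1\rho,\ \frac Nb,\ \frac{H}{bJ^2}\Bigr\}, \tag{10}
$$

where $1/0=\infty$. In the next lemma, constants may also depend on $\gamma$.

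**Lemma 6.** *Assume (9), and let $e$ be the first or second coordinate vector. If $c$ in (10) is sufficiently small, there is a random smooth function $\psi:\mathbb R^n\to[0,1]$ such that*

$$
F_\psi(x,u)=F_0(x,u)+\alpha\,\psi(x)\,F_0^{(1)}(x,u)\,e
$$

*always satisfies Assumption 1, and the corresponding flows have the following properties.*

*(i) For every realisation, some $w\in\mathbb U^N$ gives $|\phi_\psi(0,w)-\phi_0(0,w)|\ge\alpha\gamma/12$.*

*(ii) For any fixed initial state and word of length at most $N$, the two trajectories stay within $\epsilon$ of each other with probability at least $1-1/(4Q)$.*

*Proof. Construction.* Put $h=1/H$, $\lambda=\max\{h,\tau\}$ and $L=1+\lfloor\log_2(1/\lambda)\rfloor\le4J$. Choose a smooth $\beta:\mathbb R\to[0,1]$ supported in $[0,1]$, with $\beta(1/2)=1$ and $\int\beta\ge1/2$. For independent $\xi_{l,i}$ uniform on $[-1,1]$, define

$$
\zeta(a)=\frac{\gamma}{2L}\sum_{l=0}^{L-1}\sum_{i\ge0}\xi_{l,i}\int_0^a\beta\Bigl(\frac{t}{2^l\lambda}-i\Bigr)dt.
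$$

Then $\zeta(0)=0$ and $|\zeta'|\le\gamma/2$. For $1\le j\le s$, the $j$th derivative of $\zeta$ is bounded by $Ch^{1-j}$.

Choose a smooth $\chi:\mathbb R^n\to[0,1]$ supported in $\{|x|\le1,\ x^{(1)}\ge0\}$ and equal to one on $\{|x|\le1/2,\ x^{(1)}\ge\gamma/8\}$. Set

$$
\psi(x)=\chi(x)\,\beta\Bigl(\frac12+\frac{x^{(2)}-\zeta(x^{(1)})}{h}\Bigr).
$$

We have $\|\psi\|_s\le Ch^{-s}$ and $\alpha\le c\epsilon H=ch^s$. For small $c$ this gives $\|F_\psi\|_s\le1$ and $\alpha\le\gamma$.

*Proof of (i).* Suppose $|x|\le1/4$ and $x^{(2)}=\zeta(x^{(1)})$. One step changes $\zeta(x^{(1)})$ by at most $\tau\gamma/2$, while $\pm F_\psi^{(2)}(x,u^\pm)\ge\gamma/2$. By continuity, some $u\in[u^-,u^+]$ keeps the next state on the curve.

Starting at zero, choose $N$ such inputs. The first coordinate advances by at least $\tau\gamma$ per step, so $\psi(x_t)=1$ for $t\ge N/2$. This is a trajectory of $F_0$ with perturbations $d_t$ that are nonnegative multiples of $e$, and

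$$
\sum_t|d_t|\ge(N/2)\tau\alpha\gamma=\alpha\gamma/8.
$$

Now (5) proves (i).

*Proof of (ii).* Let $x_t$ be the trajectory of $F_0$, which does not depend on $\psi$, and put $a_t=x_t^{(1)}$. If it never meets $\mathbb B_1$, the two trajectories coincide. Otherwise it stays in $\mathbb B_2$, where (9) applies. Applying (5) to $F_\psi$ bounds their distance at all times by

$$
\tfrac43\alpha\sum_t|a_{t+1}-a_t|\,\psi(x_t).
$$

Let $\mu_t=\max\{0,\ a_{t+1}-\max_{i\le t}a_i\}$ be the increase of the running maximum. The total backward distance is at most $\rho N\tau=\rho/4$, and the net advance is at most $\sum_t\mu_t$. Hence the nonnegative numbers $|a_{t+1}-a_t|-\mu_t$ sum to at most $\rho/2$. The distance is therefore at most

$$
\tfrac43\alpha\bigl(\rho/2+Y\bigr),\qquad
Y=\sum_t\mu_t\,\mathbf 1\bigl\{0\le a_t\le1,\ |x_t^{(2)}-\zeta(a_t)|\le h\bigr\}. \tag{11}
$$

Let $Y_k$ be the part of $Y$ with $a_t$ in the cell $[k\lambda,(k+1)\lambda)$. The weights $\mu_t$ belonging to one cell sum to at most $\lambda+\tau\le2\lambda$. For $k\ge-1$, let $\mathcal F_k$ be generated by the $\xi_{l,i}$ with $i2^l<k+1$. Then $Y_k$ is $\mathcal F_k$-measurable.

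Consider a point $a_t\le1$ in cell $k+1+q$, where $2\le q\le1/\lambda$. Choose $l$ with $q/4<2^l\le q/2$, so that $0\le l<L$. The interval $[(k+1)\lambda,a_t]$ contains a complete interval $[i2^l\lambda,(i+1)2^l\lambda]$. The corresponding $\xi_{l,i}$ is independent of $\mathcal F_k$, and its coefficient in $\zeta(a_t)$ is at least $\gamma q\lambda/(16L)$. Conditioning on all the other variables gives

$$
\mathbb P\bigl(|x_t^{(2)}-\zeta(a_t)|\le h\mid\mathcal F_k\bigr)\le\frac{16Lh}{\gamma q\lambda}.
$$

Bounding the next two cells by their weights and summing over the remaining cells yields

$$
\mathbb E\Bigl[\sum_{j>k}Y_j\Bigm|\mathcal F_k\Bigr]\le M:=4\lambda+\frac{32L^2h}{\gamma}\le C\Bigl(\frac1N+J^2h\Bigr).
$$

At the first cell where the partial sum exceeds $3Mj$, it exceeds that level by at most $2\lambda\le M$. By Markov's inequality, the remaining sum exceeds $2M$ with conditional probability at most $1/2$. Induction gives $\mathbb P(Y>3Mj)\le2^{-j}$.

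Taking $j=b$, the distance in (11) is at most $C\alpha(\rho+b/N+bJ^2/H)$ with probability at least $1-1/(4Q)$. By (10), this is at most $\epsilon$ when $c$ is small. $\square$

**Theorem 7.** *Consider the plants and experiments of Section 2.*

*(a) For $2\le r\le\infty$, at most $CJ\epsilon^{-\nu}$ experiments suffice to certify on $\mathcal G_r$ the radius*

$$
C\epsilon\min\{N,\ H,\ rJ\}. \tag{12}
$$

*(b) Let $n,m\ge2$ and $3\le r\le\infty$. Every radius certified on $\mathcal G_r$ with at most $Q$ experiments is at least*

$$
\underline\delta=c\,\epsilon\min\Bigl\{\frac Nb,\ \frac{H}{bJ^2},\ r\Bigr\},\qquad b=\lceil\log_2(4Q)\rceil. \tag{13}
$$

*Proof.* For (a), use the better of Proposition 2 and Theorem 5. If $r>N$ or $r\epsilon J>1$, then $rJ\ge\min\{N,H\}$ and Proposition 2 suffices.

For (b), put $\rho=1/(r-1)$, with $\rho=0$ if $r=\infty$. Let $A$ be the increasing affine map from $[-1,1]$ onto $[-\rho,1/2]$, and take

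$$
F_0(x,u)=\bigl(A(u^{(1)}),\ u^{(2)}/2,\ 0,\dots,0\bigr).
$$

Condition (9) holds with $\gamma=1/2$ and $u^\pm=(1,\pm1,0,\dots,0)$. Apply Lemma 6 with $e$ the first coordinate vector.

We check that $F_0$ and every $F_\psi$ belong to $\mathcal G_r$ when $r$ is finite. After an input $u$, hold an input $\bar u$ for $r-1$ steps, with $\bar u^{(2)}=-u^{(2)}/(r-1)$. This restores the second coordinate. The initial step changes the first coordinate by at most $\tau$. Holding $\bar u^{(1)}=\pm1$ moves it by at least $\tau$ in the corresponding direction. By continuity, some $\bar u^{(1)}$ closes the loop exactly.

For $F_0$, return exact measurements. For $F_\psi$, return $\phi_0(x,w)$ clipped coordinatewise to $\{\phi_\psi(x,w)\}\oplus\mathbb B_\epsilon$, where $w$ is the word applied so far. These answers are admissible. They also form a fixed family of continuous predictors, so the argument covers the black-box setting of Remark 1.

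The run of a procedure on $F_0$ consists of at most $Q$ fixed experiments. By Lemma 6(ii), with probability at least $3/4$ all of them receive the same answers on $F_\psi$. For such a $\psi$, the procedure makes the same choices and returns the same predictors on both plants. Lemma 6(i) then forces its radius to be at least $\alpha/48$, which gives (13). $\square$

For budgets that are polynomial in $N/\epsilon$ and at least as large as in (a), the bounds (12) and (13) agree up to powers of $\log(N/\epsilon)$. If $r=\infty$ and $H\ge NJ^2$, then (13) equals $cN\epsilon/b$. Certifying radius $N\epsilon/K$ then requires $Q\ge2^{cK-3}$.

The obstruction remains when the aim is only to find one feasible input sequence.

**Corollary 8.** *In the setting of Theorem 7(b), suppose $\underline\delta>2\epsilon$. Consider a deterministic controller that performs at most $Q-1$ experiments and then applies $N$ inputs from $x_0=0$, using measurements with error at most $\epsilon$. For some plant in $\mathcal G_r$ and admissible errors, its final state misses*

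$$
\{x:x^{(1)}\ge1/8+2\epsilon\},
$$

*although some word of length $N$ ends in this set with margin at least $\underline\delta-2\epsilon$.*

*Proof.* Count the final run as an experiment in the preceding proof. On $F_0$ it ends with $x^{(1)}\le1/8$. On a suitable $F_\psi$ it therefore ends with $x^{(1)}\le1/8+\epsilon$. The word constructed for Lemma 6(i) has $u^{(1)}=1$ throughout, and reaches $x^{(1)}\ge1/8+\alpha/16\ge1/8+\underline\delta$. $\square$

This limits every feasibility check that learns about the plant only by evaluating candidate sequences, however the candidates are chosen.

## 6 Multi-step MPC with certified predictors

Now add disturbances $|d_k|\le\bar d$ to (1), and suppose that online measurements satisfy $|y_k-x_k|\le\epsilon$. Take the predictors of Theorem 7(a), with certified radius $\delta_0$, and put

$$
\delta=\delta_0+\tfrac43(\epsilon+N\bar d).
$$

Let $\mathbb X_T\subseteq\mathbb X\subseteq\mathbb B_{1/2}$ be the terminal and state constraint sets. Let the costs $\ell,\ell_T\ge0$ be $\Lambda$-Lipschitz on $\mathbb X\times\mathbb U$ and $\mathbb X$ respectively. The receding horizon optimal control problem (RHOCP) is

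$$
\begin{aligned}
V_k=\min_{v\in\mathbb U_\epsilon^N}\ &\frac1N\sum_{i=0}^{N-1}\ell(\hat x_i,v_i)+\ell_T(\hat x_N),
\qquad \hat x_i=\hat f_i(y_k,v_{0:i-1}),\\
\text{subject to }\ &\{\hat x_i\}\oplus\mathbb B_\delta\subseteq\mathbb X\ \ (i<N),\qquad
\{\hat x_N\}\oplus\mathbb B_\delta\subseteq\mathbb X_T.
\end{aligned} \tag{14}
$$

Call a word of length $N$ *admissible from $x$* if its undisturbed trajectory $\bar x_i$ satisfies the constraints in (14) with $\bar x_i$ in place of $\hat x_i$ and $3\delta$ in place of $\delta$.

**Assumption 2.** There is an admissible word from $x_0$. For a known $\sigma$, every $x\in\mathbb X_T$ has an admissible word $v$ with

$$
\frac1N\sum_{i=0}^{N-1}\ell(\bar x_i,v_i)+\ell_T(\bar x_N)\le\ell_T(x)+\sigma^2.
$$

These words need not be known, and no single-step invariant set is required.

Predictions made at different times need not be nested. We therefore retain a certified plan, following the fallback and cost test of Steffen and Cannon (2026). Put $\kappa=\sigma^2+5\Lambda\delta$. A stored solution of (14) whose first $i$ inputs have been applied has value

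$$
S=\frac1N\sum_{t=i}^{N-1}\bigl(\ell(\hat x_t,v_t)-\kappa\bigr)+\ell_T(\hat x_N).
$$

**Algorithm 2: Multi-step MPC**

1. At $k=0$, solve (14) and store the solution.
2. At each $k>0$, solve (14). Replace the stored solution if (14) is feasible and $V_k-\kappa\le S$.
3. At each time, apply the next input of the stored solution.

**Theorem 9.** *For a plant in $\mathcal G_r$, problem (14) can be solved globally with a number of arithmetic operations, cost evaluations and box-inclusion tests that is polynomial in $N$ and $1/\epsilon$. Under Assumption 2, Algorithm 2 always has an input available and ensures $x_k\in\mathbb X$ and $u_k\in\mathbb U$ for all $k$. Moreover,*

$$
\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\ell(x_k,u_k)\le\sigma^2+6\Lambda\delta.
$$

*Proof.* Let $\bar\ell,\bar\ell_T$ equal $\ell,\ell_T$ where the corresponding constraint in (14) holds, and $+\infty$ elsewhere. The model of Proposition 2 has $O((N/\epsilon)^n)$ states, so ordinary dynamic programming solves (14).

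For the predictors of Theorem 5, define

$$
\begin{aligned}
W_0(z,w)&=\min\{\bar\ell(z,u):\Pi_0(z,u)=w\},\\
W_{j+1}(z,w)&=\min\{W_j(z,w_1)+W_j(T(z,w_1),w_2):\Pi_{j+1}(z,w_1w_2)=w\},
\end{aligned}
$$

where the minima run over the candidates of Algorithm 1. Within a block $v_1v_2$, the predictions in the first half are those of $v_1$ from $z$. The predictions in the second half are those of $v_2$ from $T(z,R_j(z,v_1))$. By induction, $W_j(z,w)$ is the least total stage cost over all words with representative $w$. Hence

$$
V_k=\min_{w\in\mathcal L_J([y_k])}\Bigl\{\tfrac1NW_J([y_k],w)+\bar\ell_T(T([y_k],w))\Bigr\}.
$$

The tables have polynomial size, and backtracking gives an optimal word.

By (2) and Lemma 1, the true state remains within $\delta$ of a stored prediction for as long as that plan is followed. Rounding an admissible word from $x_k$ gives predictions within $2\delta$ of its undisturbed trajectory, so the rounded word is feasible for (14). Thus (14) is feasible at $k=0$. It is also feasible whenever $x_k\in\mathbb X_T$, and then

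$$
V_k\le\ell_T(x_k)+\sigma^2+4\Lambda\delta.
$$

If a plan is exhausted at time $k$, then $x_k\in\mathbb X_T$ and

$$
S=\ell_T(\hat x_N)\ge\ell_T(x_k)-\Lambda\delta\ge V_k-\kappa.
$$

The plan is therefore replaced. So an input is always available, and the stored tubes ensure constraint satisfaction.

Finally, let $S_k$ be the stored value after any replacement at time $k$. Replacement never increases this value, so

$$
S_{k+1}\le S_k-\tfrac1N\bigl(\ell(x_k,u_k)-\Lambda\delta-\kappa\bigr).
$$

Summing and using $S_k\ge-\kappa$ proves the cost bound. $\square$

For $\bar d=0$, the margin needed for initial feasibility is of the order (12). In the range covered by Corollary 8, no method with a polynomial budget can reduce it by more than logarithmic factors.

## 7 Examples

**Driftless plants.** For $\dot x=B(x)u$ under a zero-order hold, the input $-u$ exactly undoes $u$. This includes kinematic models of wheeled robots and manipulators. With time scaled so that the sampled map satisfies Assumption 1, we have $r=2$ and $p=1$. Theorem 7(a) certifies radius $O(\epsilon\log N)$, with a number of experiments that grows only logarithmically in $N$.

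**Plants whose drift can be cancelled.** Let $F$ satisfy Assumption 1 and be affine in $u$. Suppose that for each $x$ there is $u^\circ$ with $F(x,u^\circ)=0$ and $|u^\circ|\le1-\mu$, where $\mu>0$ is fixed. Put

$$
r=1+\lceil2/\mu\rceil,\qquad \bar u=u^\circ-\frac{u-u^\circ}{r-1}\in\mathbb U.
$$

Then $F(x,u)+(r-1)F(x,\bar u)=0$. Applying $u$ and then holding $\bar u$ for $r-1$ steps returns to within $(r\tau)^2$ of $x$. Condition (3) holds for $N\ge r/\epsilon$, and the certified radius is $O(\mu^{-1}\epsilon\log N)$.

**A moving mass.** Let $F_0(x,u)=\gamma(3+x^{(2)},u)$ on $\mathbb B_2$, smoothly cut off outside it, with $\gamma$ small enough that $\|F_0\|_s\le1/2$. This is a double integrator near a nonzero cruising speed. It satisfies (9) with $\rho=0$. Taking $e$ to be the second coordinate vector makes the perturbation in Lemma 6 an unknown force that depends only on the state.

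The indistinguishability argument in Theorem 7(b) applies unchanged. Even if the recorded data are exactly those of the double integrator, any radius valid for all consistent plants in $\mathcal G_\infty$ is at least

$$
c\,\epsilon\min\{N/b,\ H/(bJ^2)\},
$$

where $c$ also depends on $\gamma$. For $s=1$, $N=1/\epsilon$ and a polynomial budget, this is $\sqrt\epsilon$ up to logarithms. A driftless plant with the same horizon and noise level admits $O(\epsilon\log(1/\epsilon))$.

## 8 Conclusions and future directions

For the sampled nonlinear plants considered here, the return time determines the worst-case accumulation of certified prediction error, up to logarithms. Quick return allows polynomially many experiments to certify nearly non-accumulating bounds for all input sequences. Without a return condition, an iterated single-step model is already nearly optimal. In both cases the resulting MPC problem can be solved globally over an input grid in polynomial time.

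The constants have not been optimised, and the polynomial degree grows with the dimension. The lower bound relies on adversarial errors and on experiments of at most $N$ steps. It remains open to close the logarithmic gaps, to find sharp rates for horizons far beyond the plant's time scale, and to certify the predictors while respecting state constraints during the experiments.
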